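\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cert}{\operatorname{cert}}
\newcommand{\tok}{\operatorname{tok}}
\newcommand{\wt}{\widetilde}

\begin{document}
\title{The limits of reweighted Kikuchi matrices for semirandom XOR}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hsieh, Kothari and Mohanty used a reweighted Kikuchi matrix of level $r$ to certify that a semirandom $k$-XOR instance has value at most $\eps$. With $m_r=n(n/r)^{k/2-1}$, they need $O(\eps^{-2}m_r\log n)$ constraints for even $k$ and $O(\eps^{-4}m_r\log n)$ for odd $k$. They proposed removing the logarithm by a finer count of closed walks. This has since been done for the hypergraph Moore bound and for fully random instances.

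We show that it cannot be done for semirandom instances. For even $k\ge4$ and $(\log n)^{2/(k-2)}\le r\le cn$, we give an explicit hypergraph with $\Omega(m_r\log(n/r))$ hyperedges on which their matrix certifies nothing, for \emph{every} choice of signs. Other diagonal weights do not help if they are independent of the signs: for small $\eps$ and $r^{k/2-1}\ge\eps^{-2}\log(n/r)$, the worst-case threshold for such certificates is $\Theta(\eps^{-2}m_r\log(n/r))$. If an arbitrary constant fraction of the Kikuchi edges may also be deleted, independently of the signs, a factor $\sqrt{\log(n/r)}$ remains necessary for even $k$, fixed small $\eps$ and $k/2\le r\le\eps^3n$. These lower bounds concern this family of certificates, not general algorithms.

The other loss in their theorem is avoidable. For odd $k$ we show that $O(\eps^{-2}m_r\log(n/r))$ constraints suffice, which answers a question from the same paper.
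\end{abstract}

\section{Introduction}

How many parity constraints does a spectral algorithm need to refute a system whose right-hand sides are random, but whose left-hand sides are chosen by an adversary? A \emph{semirandom} $k$-XOR instance consists of an arbitrary $k$-uniform hypergraph $\cH$ on $[n]$ with $m$ hyperedges, and independent uniform signs $b_C\in\{\pm1\}$. To refute it strongly is to certify that
\[
\psi_b(x)=\frac1m\sum_{C\in\cH}b_C\prod_{v\in C}x_v\le\eps\qquad\text{for all }x\in\{\pm1\}^n .
\]
When $\cH$ is random too, Raghavendra, Rao and Schramm~\cite{RRS17} showed that time $n^{O(r)}$ suffices, for fixed $\eps$, once $m$ exceeds
\[
m_r:=n\,(n/r)^{k/2-1}
\]
by a polylogarithmic factor. The same quantity is the density in Feige's conjecture on even covers~\cite{Fei08}, known as the hypergraph Moore bound.

\medskip\noindent\textbf{Reweighted Kikuchi matrices.}
Guruswami, Kothari and Manohar~\cite{GKM22} extended this trade-off to arbitrary hypergraphs, and proved Feige's conjecture up to logarithmic factors. Their tool was the Kikuchi matrix of Wein, El Alaoui and Moore~\cite{WAM19}. Hsieh, Kothari and Mohanty~\cite{HKM23} reduced the loss in both results to a single $\log n$. They normalized the matrix by the diagonal matrix $D+dI$, where $D$ holds the degrees of the Kikuchi graph and $d$ is their average. For odd $k$ they also deleted some edges of the graph. Both operations depend on the hypergraph and ignore the signs.

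\medskip\noindent\textbf{The two remaining losses.}
That paper left two questions about refutation. The first is whether the logarithm can be removed. The authors expected so, and suggested counting the closed walks in their trace calculation more accurately. The second concerns odd $k$, where their bound grows as $\eps^{-4}$ rather than $\eps^{-2}$.

Recent work supports their suggestion. Feige's conjecture was proved by Bandeira, Kunisky, Nizi\'c-Nikolac, Pesenti and Wang~\cite{BKNPW26} and by Schmidhuber and Hastings~\cite{SH26a}. The second proof bounds the norm of the same reweighted matrix without the logarithm, provided that $\cH$ has no short even cover. Schmidhuber and Hastings~\cite{SH26b} also removed the logarithm for refuting random hypergraphs, and Zhu, Ren and Liu~\cite{ZRL26} extended the range of densities. For random hypergraphs of odd arity, \cite{SH26b} obtains the dependence $\eps^{-2}$ when $r/n\lesssim\eps^{12}$. None of these refutation results covers arbitrary hypergraphs.

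\subsection{Our results}

We show that the first loss is inherent in the method and the second is not. Throughout, constants may depend on $k$, and logarithms are natural.

Let $k=2h$ be even. The level-$r$ \emph{Kikuchi graph} of $\cH$ has the $N=\binom nr$ subsets of $[n]$ of size $r$ as its vertices. We call them \emph{rows}. Rows $S,T$ are joined by an edge of \emph{color} $C$ if $S\oplus T=C\in\cH$. Let $D$ be the degree matrix. For $h\le r\le n/8$ the average degree is
\begin{equation}\label{eq:degree}
d=m\binom kh\binom{n-k}{r-h}\Big/\binom nr=\Theta\big(m(r/n)^h\big).
\end{equation}

\begin{definition}[Certificates]
A level-$r$ \emph{certificate} consists of a positive definite diagonal matrix $Q$ and weights $w(S,T)\in[0,1]$ on the Kikuchi edges, with average $\bar w>0$. Let $A_{w,b}$ be the symmetric matrix with entry $w(S,T)\,b_{S\oplus T}$ on each edge and $0$ elsewhere. Put
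\[
\cert_{w,Q}(b)=\lambda_{\max}\big(Q^{-1/2}A_{w,b}Q^{-1/2}\big)\cdot\frac{\tr Q}{\bar wNd}.
\]
\end{definition}

If all colors have the same total weight, testing on the vector $(\prod_{v\in S}x_v)_S$ gives $\psi_b(x)\le\cert_{w,Q}(b)$. Our lower bounds hold with or without this condition. The even arity algorithm of~\cite{HKM23} takes $w\equiv1$ and $Q=D+dI$, and uses the spectral norm, which is at least $\lambda_{\max}$. Since $\psi_b\le1$ always, a bound of $1$ says nothing.

\begin{theorem}[Degree reweighting]\label{thm:all-signs}
Fix an even $k\ge4$. There is $c>0$ such that the following holds whenever $r\le cn$ and $r^{k/2-1}\ge\log(n/r)$. There is a $k$-uniform hypergraph on $[n]$ with at least $c\,m_r\log(n/r)$ hyperedges such that
\[
\cert_{1,\,\alpha I+\beta D}(b)\ge1\qquad\text{for all signs $b$ and all }\alpha>0,\ \beta\ge0 .
\]
\end{theorem}

This covers the unnormalized matrix and the matrix of~\cite{HKM23}. It also covers the diagonals $\lambda I+\lambda^{-1}(D-I)$, $\lambda>1$, that come from the Ihara--Bass formula. For random signs we can allow any diagonal matrix and obtain the exact dependence on $\eps$.

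\begin{theorem}[Arbitrary reweighting]\label{thm:diagonal}
Fix an even $k\ge4$. There is $c>0$ such that the following holds whenever $0<\eps\le c$, $r\le cn$ and $r^{k/2-1}\ge\eps^{-2}\log(n/r)$. There is a $k$-uniform hypergraph on $[n]$ with at least $c\,\eps^{-2}m_r\log(n/r)$ hyperedges on which every fixed certificate with $\bar w\ge1-2^{-k}$ satisfies
\[
\Pr_b\big[\cert_{w,Q}(b)>\eps\big]\ge1-(r/n)^{cr}.
\]
\end{theorem}

Here ``fixed'' means that $(w,Q)$ may depend on $\cH$ in any way, but not on $b$. By a union bound, the certificate could even be selected after seeing $b$, from a list of $(n/r)^{cr/2}$ candidates. The analysis of~\cite{HKM23} matches this theorem up to a constant factor (Remark~\ref{rem:upper}). So in this range the worst-case threshold is $\Theta(\eps^{-2}m_r\log(n/r))$, and $D+dI$ is an optimal choice of weights.

Deleting most of the edges does not remove the loss either.

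\begin{theorem}[Reweighting and edge deletion]\label{thm:deletion}
Fix an even $k\ge2$ and $\gamma\in(0,1]$. There is $c>0$ such that the following holds whenever $0<\eps\le c$ and $k/2\le r\le\eps^3n$. There is a $k$-uniform hypergraph on $[n]$ with at least $c\,\eps^{-1}m_r\sqrt{\log(n/r)}$ hyperedges on which every fixed certificate with $\bar w\ge\gamma$ satisfies
\[
\Pr_b\big[\cert_{w,Q}(b)>\eps\big]\ge1-(r/n)^{cr}.
\]
\end{theorem}

For fixed $\eps$ and $\gamma\le2/\binom k{k/2}$, this is tight at level $r=k/2$ (Remark~\ref{rem:low-level}). Together with~\cite{SH26b}, these theorems separate random from semirandom instances for this family of certificates, by an unbounded factor when $r$ is a power of $n$ below one.

Finally, we answer the second question of~\cite{HKM23}.

\begin{theorem}[Odd arity]\label{thm:odd}
Fix an odd $k\ge3$. There is a constant $C_0$ and an algorithm with the following guarantee for $2k\le r\le n/8$ and $0<\eps<1/2$. Given any $k$-uniform hypergraph with
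\[
m\ge C_0\,\eps^{-2}m_r\log(n/r)
\]
hyperedges and signs $b$, it runs in time $n^{O(r)}$ and outputs an upper bound on $\max_x\psi_b(x)$. For uniformly random $b$, the output is at most $\eps$ with probability at least $1-k(r/n)^r$.
\end{theorem}

The scope of the lower bounds is limited. They do not apply to weights that depend freely on the signs, or to sum-of-squares proofs in general. Our hypergraphs are structured, and other algorithms can exploit that structure. We prove no lower bound for odd $k$. We also do not know whether the square root in Theorem~\ref{thm:deletion} is tight at large levels.

\paragraph{Key ideas.}
We group the variables into pairs, and make each hyperedge a union of $k/2$ pairs. Consider a row with at most one vertex in each pair. Its edges only exchange vertices with their partners, so the row is confined to a small cube. A typical cube has degree about $d$ and depends on only about $d$ signs. There are $(n/r)^{\Omega(r)}$ nearly unrelated cubes. When $d\ll r\log(n/r)$, some cube therefore has all its constraints satisfiable, and weights that ignore the signs cannot tell which one.

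The closest earlier examples are the block diagonal matrices of Seginer~\cite{Seg00} and of Bandeira and van Handel~\cite{BvH16}. They give a loss of $\sqrt{\log n}$ for $k=2$ and $r=1$, and the hypergraph in Theorem~\ref{thm:deletion} extends them to all levels and even arities. The pairing is what produces a full logarithm.

For odd $k$ we keep the decomposition and the edge deletion of~\cite{HKM23}, with minor changes. We count walks in the graph with memory introduced in~\cite{SH26a}. The new step is to charge a walk differently when it enters a group of hyperedges that its memory already meets. This separates two factors that are multiplied together in~\cite{HKM23}.

\paragraph{Organization.}
Section~\ref{sec:warmup} proves Theorem~\ref{thm:all-signs} and explains the extension to other weights. Section~\ref{sec:general} proves Theorems~\ref{thm:diagonal} and~\ref{thm:deletion}. Section~\ref{sec:odd} proves Theorem~\ref{thm:odd}, and is independent of the other two.

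\section{Warm-up: a lower bound for degree reweighting}\label{sec:warmup}

Throughout this section $k=2h\ge4$.

\subsection{The twin hypergraph}

\begin{definition}[Twin hypergraph]\label{def:twin}
Let $1\le g\le n/(8h)$ and $\nu=\lfloor n/(4hg)\rfloor$. Take $g$ disjoint \emph{blocks} of vertices. Each block consists of $h$ \emph{classes}, and each class consists of $\nu$ disjoint \emph{pairs} of vertices. A hyperedge of $\cH_g$ is the union of $h$ pairs from one block, one from each class. The remaining vertices, at least $n/2$ of them, are isolated.
\end{definition}

The hypergraph has $g\nu^h$ hyperedges. Hence by~\eqref{eq:degree},
\begin{equation}\label{eq:twin}
m=\Theta\big(g(n/g)^h\big),\qquad d=\Theta\big(g(r/g)^h\big).
\end{equation}
For $k=4$, the signs on a block form a two-coloring of a complete bipartite graph on its pairs. Every such coloring has a monochromatic complete bipartite subgraph of logarithmic size. This is the source of our logarithm. For general $k$ we use the following theorem of Erd\H{o}s.

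\begin{fact}[\cite{Erd64}]\label{fact:erdos}
For each $h\ge2$ there is $c_h\in(0,1/h]$ with the following property. Every $h$-partite $h$-uniform hypergraph with classes of size $\nu$ and at least $\nu^h/2$ edges contains a complete $h$-partite subhypergraph with $t$ vertices in each class, for every integer $1\le t\le c_h(\log\nu)^{1/(h-1)}$.
\end{fact}

\subsection{A satisfiable cube for every choice of signs}

\begin{proof}[Proof of Theorem~\ref{thm:all-signs}]
Let $K$ be a large integer depending on $k$, and let $c$ be small in terms of $K$. Set
\[
t=\Big\lfloor c_h\big(\tfrac12\log(n/r)\big)^{1/(h-1)}\Big\rfloor,\qquad g_0=\Big\lfloor\frac r{ht}\Big\rfloor,\qquad g=Kg_0 .
\]
The hypotheses give $t\ge1$ and $ht\le r$. So $g_0\ge1$ and $g_0ht\le r\le2g_0ht$. Also $\nu\ge n/(8Kr)\ge\sqrt{n/r}$. By~\eqref{eq:twin}, the hypergraph $\cH_g$ has
\[
m=\Theta\big(r\,t^{h-1}(n/r)^h\big)=\Theta\big(m_r\log(n/r)\big)
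\]
hyperedges. Its average degree is $d=O(K^{1-h}g_0t^h)$, with a constant independent of $K$. We choose $K$ so that
\[
d\le\delta:=g_0t^h .
\]

Now fix any signs $b$. In each of the first $g_0$ blocks, apply Fact~\ref{fact:erdos} to the more frequent sign. This \emph{selects} $t$ pairs in each class of block $i$, so that the $t^h$ hyperedges formed from them have a common sign $\sigma_i$. Fix $r-g_0ht$ isolated vertices. Let $\cO$ be the set of rows that consist of these vertices and one vertex from each selected pair.

A row of $\cO$ has at most one vertex in each pair. So it meets a hyperedge in $h$ vertices exactly when all $h$ pairs of the hyperedge are selected. Thus every row of $\cO$ has degree $\delta$, and all its neighbors lie in $\cO$.

Label the two vertices of each pair by $+1$ and $-1$. For $S\in\cO$, let $y_S$ be the product of the labels of those vertices of $S$ that lie in the first class of a block with $\sigma_i=-1$. Put $y_S=0$ for $S\notin\cO$. An edge within $\cO$ whose color lies in block $i$ changes exactly one vertex in the first class of that block. Its endpoints therefore satisfy $y_Sy_T=\sigma_i=b_{S\oplus T}$.

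For $Q=\alpha I+\beta D$ we obtain
\[
y^\top A_{1,b}\,y=\delta|\cO|,\qquad y^\top Qy=(\alpha+\beta\delta)|\cO|,\qquad\tr Q=N(\alpha+\beta d).
\]
Since $\delta\ge d$,
\[
\cert_{1,Q}(b)\ge\frac{\delta(\alpha+\beta d)}{d(\alpha+\beta\delta)}\ge1.\qedhere
\]
\end{proof}

\paragraph{Summary.}
On this hypergraph $d=\Theta(r\log(n/r))$, yet the matrix reweighted by $D+dI$ has norm at least $1/2$ for all signs. So no count of its closed walks can give the bound $O(\sqrt{r/d})$ that holds for random hypergraphs.

\subsection{Overview of the general case}

An arbitrary diagonal matrix could put a large weight on the cube we just used. But its trace enters the bound, so it can do this for only a small fraction of the cubes. We will show that any constant fraction of the cubes contains $(n/r)^{\Omega(r)}$ cubes that share few hyperedges with one another. The quadratic form on a cube is a linear function of the signs. Sudakov minoration then shows that one of these forms is large.

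\section{Lower bounds for arbitrary weights}\label{sec:general}

We isolate what this argument needs, so that it applies to both of our hypergraphs.

\begin{definition}[Cell structure]\label{def:cells}
Partition the rows into \emph{cells}. Call a Kikuchi edge \emph{internal} if its endpoints lie in one cell. A hyperedge \emph{acts} on a cell $\cO$ if it colors an edge inside $\cO$. Suppose each cell $\cO$ has a set $\tok(\cO)$ of at most $r$ \emph{tokens}, and each hyperedge $C$ has a nonempty set $\tok(C)$. We call this a $(\Delta,\mu,\rho)$ \emph{cell structure} if:
\begin{enumerate}
\item If $C$ acts on $\cO$, then $\tok(C)\subseteq\tok(\cO)$, and at most $\mu|\cO|$ rows of $\cO$ lie on an internal edge of color $C$.
\item For each cell, every token belongs to at most $\Delta$ of the hyperedges acting on that cell.
\item If $\cO$ is the cell of a uniformly random row, then $\Pr[X\subseteq\tok(\cO)]\le\rho^{|X|}$ for every set $X$ of tokens.
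\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:cells}
For each $\theta\in(0,1]$ there is $c_0\in(0,1]$ such that the following holds. Suppose the Kikuchi graph has a $(\Delta,\mu,\rho)$ cell structure with $\rho\le c_0$, $\Delta\ge\log(1/\rho)$ and $d\le r\Delta\mu/\theta$. Let $(w,Q)$ be a fixed certificate whose internal edges have total weight at least $\theta Nr\Delta\mu/2$. Then with probability at least $1-\rho^{c_0r}$,
\[
\cert_{w,Q}(b)\ge c_0\sqrt{\log(1/\rho)/\Delta}.
\]
\end{lemma}

We first deduce the two theorems. We use one observation in both proofs. Choose a uniform edge of a given color $C$, and a uniform endpoint $S$ of it. Then $S\cap C$ is a uniform $h$-subset of $C$, and $S\setminus C$ is an independent uniform $(r-h)$-subset of $[n]\setminus C$.

\subsection{Arbitrary reweighting}

\begin{proof}[Proof of Theorem~\ref{thm:diagonal} by Lemma~\ref{lem:cells}]
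Let $1\le s\le r$ be an integer to be chosen. Take the twin hypergraph with $g=\lfloor r/s\rfloor$. By~\eqref{eq:twin},
\[
m=\Theta(s^{h-1}m_r),\qquad d=\Theta(rs^{h-1}).
\]

Call a block \emph{light} for a row $S$ if it contains at most $(h+4)s$ vertices of $S$. The tokens of $S$ are the pairs in light blocks that contain exactly one vertex of $S$. The cell of $S$ consists of the rows obtained by exchanging the two vertices in any subset of these pairs. Exchanges preserve the tokens, so this is a partition. The tokens of a hyperedge are its $h$ pairs.

A hyperedge acts on a cell exactly when all its pairs are tokens of the cell. Any $j$ given pairs all meet a random row with probability at most $(2r/n)^j$. We therefore have a cell structure with
\[
\Delta=\big((h+4)s\big)^{h-1},\qquad\mu=1,\qquad\rho=2r/n .
\]

Consider a random endpoint $S$ of a random edge of color $C$. It contains one vertex from each pair of $C$ with probability $2^h/\binom{2h}h\ge2^{-h}$. The block of $C$ has at most $n/(2g)$ vertices. So the expected number of vertices of $S\setminus C$ in that block is at most $r/g\le2s$. By Markov's inequality the block is light with probability at least $1/2$, independently of $S\cap C$. Hence at least a $2^{-h-1}$ fraction of all edges are internal.

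Since $1-\bar w\le2^{-k}\le2^{-h-2}$, the internal edges have total weight at least $2^{-h-2}Nd/2$. As $d=\Theta(r\Delta\mu)$, the conditions on $d$ and $w$ in Lemma~\ref{lem:cells} hold with a $\theta$ that depends only on $k$. Let $c_0$ be the resulting constant.

Choose the largest $s$ for which $\Delta\le\frac14c_0^2\eps^{-2}\log(1/\rho)$. If $c$ is small enough, then $s\ge1$, $\rho\le c_0$ and $\Delta\ge\log(1/\rho)$. Also $s^{h-1}=\Theta(\eps^{-2}\log(n/r))$, which gives the required number of hyperedges. The hypothesis on $r$ gives $s\le r$. By the lemma, $\cert_{w,Q}(b)\ge2\eps$ with probability at least $1-(2r/n)^{c_0r}$.
\end{proof}

\begin{remark}[The matching upper bound]\label{rem:upper}
Let $\Gamma=D+dI$, and let $A_C$ be the adjacency matrix of the edges of color $C$. These edges form a matching, so
\[
\sum_C\big(\Gamma^{-1/2}A_C\Gamma^{-1/2}\big)^2\preceq I/d .
\]
The tail bound for matrix Rademacher series~\cite{Tro12} gives $\Pr[\cert_{1,\Gamma}(b)\ge\eps]\le Ne^{-\eps^2d/8}$. Since $N\le(en/r)^r$, it follows from~\eqref{eq:degree} that $O(\eps^{-2}m_r\log(n/r))$ hyperedges suffice. This is the even arity bound of~\cite{HKM23}, with $\log(n/r)$ in place of $\log n$.
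\end{remark}

\subsection{Reweighting and edge deletion}

A certificate that deletes many edges could delete all the internal edges of the twin hypergraph. We now give a hypergraph in which almost every edge is internal.

\begin{proof}[Proof of Theorem~\ref{thm:deletion} by Lemma~\ref{lem:cells}]
In this proof constants may also depend on $\gamma$. Put $g=\lceil8r/\gamma\rceil$, and let $s\ge k$ be an integer with $2gs^2\le n$, to be chosen. Let $q$ be the power of two with $n/(2gs)<q\le n/(gs)$. Then $q\ge s$, so we can fix a set $I\subseteq\mathbb F_q$ of size $s$.

Take $g$ disjoint blocks, each a copy of $I\times\mathbb F_q$, and leave the other vertices isolated. A \emph{window} is the graph, within one block, of a polynomial of degree less than $h$ on $I$. Each block has $q^h$ windows of size $s$. Two windows share fewer than $h$ vertices. Let $\cH$ consist of all $k$-subsets of windows. Then
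\[
m=gq^h\binom sk=\Theta(s^hm_r),\qquad d=\Theta(rs^h).
\]

A window $W$ is a token of a row $S$ if the intersection of $S$ with the block of $W$ is an $h$-subset of $W$. Each block contributes at most one token. The cell of $S$ is obtained by replacing each such $h$-subset by an arbitrary $h$-subset of the same window. The only token of a hyperedge is the window containing it.

Given $j$ windows are all tokens of a random row with probability at most $(sr/n)^{hj}$. Since $s^2\le n/r$, we have a cell structure with
\[
\Delta=\binom sk,\qquad\mu=\binom kh\Big/\binom sh,\qquad\rho=\sqrt{r/n}.
\]
Note that $d=\Theta(r\Delta\mu)$.

An edge of color $C$ with endpoint $S$ is internal if $S\setminus C$ misses the block of $C$. For a random such edge, this fails with probability at most $2r/g\le\gamma/4$. So if $\bar w\ge\gamma$, the internal edges have total weight at least $\frac34\gamma Nd/2$. The conditions on $d$ and $w$ in Lemma~\ref{lem:cells} thus hold with a $\theta$ that depends only on $k$ and $\gamma$. Let $c_0$ be the resulting constant.

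Choose the largest $s$ for which $\Delta\le\frac14c_0^2\eps^{-2}\log(1/\rho)$. If $c$ is small enough, then $s\ge k$, $\rho\le c_0$ and $\Delta\ge\log(1/\rho)$. Also $s^h=\Theta(\eps^{-1}\sqrt{\log(n/r)})$. Since $n/r\ge\eps^{-3}$, we have $s^2=O((n/r)^{2/3}\log(n/r))$, and so $2gs^2\le n$ for small $c$. The lemma now gives $\cert_{w,Q}(b)\ge2\eps$ with probability at least $1-(r/n)^{c_0r/2}$.
\end{proof}

\begin{remark}[The lowest level]\label{rem:low-level}
At level $r=h$, keep one edge of each color, and reweight by degree plus average degree in the remaining graph. Its average degree is $d'=2m/N$. The resulting matrix has independent entries above the diagonal. They have absolute value at most $1/d'$, and their squares sum to at most $1/d'$ in each row. By~\cite{BvH16}, the expected norm is $O(1/\sqrt{d'}+\sqrt{\log n}/d')$. So for fixed $\eps$, $O(n^{k/2}\sqrt{\log n})$ hyperedges suffice with constant probability, matching Theorem~\ref{thm:deletion}.
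\end{remark}

\subsection{Finding a biased cell}

We use two results of Talagrand: Sudakov minoration for Bernoulli processes~\cite{Tal93}, and concentration for their suprema (see~\cite[Chapter~4]{LT91}).

\begin{fact}\label{fact:talagrand}
There is an absolute constant $K$ such that the following holds. Let $u_1,\dots,u_M\in\mathbb R^m$ satisfy $\|u_i\|_\infty\le\mu$, $\|u_i\|_2\le\sigma$, and $\|u_i-u_j\|_2\ge a$ for $i\ne j$. Let $b$ be uniform in $\{\pm1\}^m$, and put $Z=\max_i\langle u_i,b\rangle$. Then
\[
\E Z\ge\frac1K\min\Big\{a\sqrt{\log M},\ \frac{a^2}\mu\Big\},\qquad\Pr\big[|Z-\E Z|\ge z\big]\le Ke^{-z^2/(K\sigma^2)}\quad(z>0).
\]
\end{fact}

\begin{proof}[Proof of Lemma~\ref{lem:cells}]
For a cell $\cO$, let $Q_\cO$ be the average of $Q_{SS}$ over $S\in\cO$. Define a vector $u_\cO\in\mathbb R^{\cH}$ by
\[
u_\cO(C)=\frac1{|\cO|}\sum_{\substack{S,T\in\cO\\S\oplus T=C}}w(S,T),
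\]
where the sum is over ordered pairs. Its entries lie in $[0,\mu]$, and at most $r\Delta$ of them are nonzero. Testing on the indicator vector of $\cO$ gives
\begin{equation}\label{eq:rayleigh}
\lambda_{\max}\big(Q^{-1/2}A_{w,b}Q^{-1/2}\big)\ge\langle u_\cO,b\rangle/Q_\cO .
\end{equation}

\emph{Many cells are good.} Let $\cO$ be the cell of a uniform row. We have $\|u_\cO\|_1\le r\Delta\mu$ always, and $\E\|u_\cO\|_1\ge\theta r\Delta\mu$ by hypothesis. Also $\E Q_\cO=\tr Q/N$. Call $\cO$ \emph{good} if
\[
\|u_\cO\|_1\ge\frac\theta2\,r\Delta\mu\qquad\text{and}\qquad Q_\cO\le\frac{4\tr Q}{\theta N}.
\]
The first condition holds with probability at least $\theta/2$. The second fails with probability at most $\theta/4$. So $\cO$ is good with probability at least $\theta/4$. Put $\kappa=\theta^2/8$. By Cauchy--Schwarz, every good cell satisfies $\|u_\cO\|_2^2\ge2\kappa r\Delta\mu^2$.

\emph{Many good cells are far apart.} Call two cells \emph{close} if they share more than $\kappa r$ tokens. A good cell has at least $\theta r/2$ tokens, so it is close to itself. A random cell is close to a given one with probability at most $2^r\rho^{\kappa r}$, by a union bound over subsets of the given cell's tokens. Take a maximal family of good cells, no two of which are close. Every good cell is close to one of its members. Hence its size satisfies
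\[
M\ge\frac\theta4\,2^{-r}\rho^{-\kappa r}\ge\rho^{-\kappa r/2},
\]
provided that $c_0$ is small enough.

Let $\cO,\cO'$ be distinct members of the family. A hyperedge that acts on both has a token in $\tok(\cO)\cap\tok(\cO')$. So there are at most $\kappa r\Delta$ such hyperedges, and
\[
\|u_\cO-u_{\cO'}\|_2^2\ge\|u_\cO\|_2^2-\kappa r\Delta\mu^2\ge\kappa r\Delta\mu^2 .
\]

\emph{One of them is biased.} Apply Fact~\ref{fact:talagrand} to this family, with $a^2=\kappa r\Delta\mu^2$ and $\sigma^2=r\Delta\mu^2$. Since $\Delta\ge\log(1/\rho)$,
\[
\E Z\ge z_0:=\frac\kappa{2K}\,r\mu\sqrt{\Delta\log(1/\rho)} .
\]
The probability that $Z<z_0/2$ is at most
\[
K\exp\big(-\kappa^2r\log(1/\rho)/(16K^3)\big),
\]
which is at most $\rho^{c_0r}$ for small $c_0$. Outside this event, \eqref{eq:rayleigh} and $\bar wd\le r\Delta\mu/\theta$ give
\[
\cert_{w,Q}(b)\ge\frac\theta4\cdot\frac{z_0/2}{\bar wd}\ge\frac{\theta^2\kappa}{16K}\sqrt{\log(1/\rho)/\Delta}.\qedhere
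\]
\end{proof}

\section{Strong refutation of semirandom odd arity XOR}\label{sec:odd}

In this section $k$ is odd, and $x_X$ denotes $\prod_{v\in X}x_v$. We follow the algorithm of~\cite{HKM23}, which builds on~\cite{GKM22}, and give all the steps for completeness. The improvement comes from Lemma~\ref{lem:norm}.

\paragraph{Hypergraph decomposition.}
For $1\le t\le k$, put
\[
\tau_t=\Big\lceil4k^2\eps^{-2}\max\big\{1,(n/r)^{k/2-t}\big\}\Big\rceil .
\]
Process $t=k-1,\dots,1$ in this order. While some $t$-set lies in at least $\tau_t$ remaining hyperedges, remove $\tau_t$ of them. They form a \emph{bucket} of \emph{type} $t$, with that set as its \emph{center}. At the end, assign each remaining hyperedge to one of its vertices. The hyperedges assigned to a vertex form a further bucket of type $1$, centered at that vertex.

\begin{observation}\label{obs:buckets}
There are at most $2m/\tau_t$ buckets of type $t$, and each has at most $\tau_t$ hyperedges. For $t<t'\le k$, every $t'$-set lies in at most $\tau_{t'}$ hyperedges of type $t$.
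\end{observation}

Here we used $n\le m/\tau_1$ to count the final buckets. This holds when $C_0$ is large.

Fix a type $t$, and write $\tau=\tau_t$ and $q=k-t$. For a hyperedge $C$ of this type, let $\wt C$ be $C$ with its center removed. Define
\[
\Psi_t(x)=\sum_{C\text{ of type }t}b_Cx_C,\qquad f_t(x)=\sum_{(C,C')}b_Cb_{C'}\,x_{\wt C}\,x_{\wt C'},
\]
where $(C,C')$ ranges over ordered pairs of distinct hyperedges in a common bucket of type $t$. There are at most $m\tau$ such pairs. Cauchy--Schwarz over the buckets gives
\begin{equation}\label{eq:cs}
\Psi_t(x)^2\le\frac{2m}\tau\big(m+f_t(x)\big).
\end{equation}

\paragraph{Colored Kikuchi graph and edge deletion.}
The rows are now the $N=\binom{2n}r$ subsets of $[n]\times\{1,2\}$ of size $r$. For a pair $(C,C')$ as above, put
\[
Z=(\wt C\times\{1\})\cup(\wt C'\times\{2\}).
\]
Let $E_{C,C'}$ consist of the pairs of rows $\{S,T\}$ with $S\oplus T=Z$ and $|S\cap(\wt C\times\{1\})|\in\{\lfloor q/2\rfloor,\lceil q/2\rceil\}$. This is a matching. Its size does not depend on $(C,C')$, and is at least $\frac12\binom{2n-2q}{r-q}=\Omega(N(r/n)^q)$.

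Call a hyperedge $C''$ \emph{active} at $S$ if $|S\cap(\wt C''\times\{i\})|\ge\lfloor q/2\rfloor$ for $i=1$ or $i=2$. Both $C$ and $C'$ are active at both ends of every edge of $E_{C,C'}$. Put
\[
\eta=64k^24^k\eps^{-2}.
\]

\begin{claim}[Deletion rate]\label{claim:deletion}
At least half the edges of $E_{C,C'}$ have the property that, at each endpoint, at most $\eta$ hyperedges of the bucket of $C$ are active.
\end{claim}

\begin{proof}
Let $S$ be a uniform endpoint of a uniform edge. Then $S\setminus Z$ is a uniform $(r-q)$-subset of the complement of $Z$.

By Observation~\ref{obs:buckets}, at most $\binom qj\tau_{t+j}$ hyperedges $C''$ of the bucket have $|\wt C''\cap\wt C|=j$. For such a hyperedge to be active through $i=1$, the set $S\setminus Z$ must contain at least $e_j:=\max\{0,\lfloor q/2\rfloor-j\}$ elements of $\wt C''\times\{1\}$. This has probability at most $2^q(r/n)^{e_j}$.

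Since $t\ge1$, we have $k/2-t\le\lfloor q/2\rfloor$. Hence $\tau_{t+j}(r/n)^{e_j}\le8k^2\eps^{-2}$ for every $j$. The same argument applies to $i=2$, with $C'$ in place of $C$. So the expected number of active hyperedges is at most $2\cdot4^q\cdot8k^2\eps^{-2}\le\eta/4$. Markov's inequality, applied to the two endpoints, proves the claim.
\end{proof}

For each $(C,C')$, keep exactly $a:=\lceil|E_{C,C'}|/2\rceil$ edges with this property. Give them the label $(C,C')$ and the sign $b_Cb_{C'}$. Let $A_b$ be the signed adjacency matrix of the resulting multigraph, and $D$ its degree matrix. Define
\[
d=\frac{2am\tau}N,\qquad\Gamma=D+dI,\qquad K_t=\Gamma^{-1/2}A_b\Gamma^{-1/2}.
\]
The average degree is at most $d$, so $\tr\Gamma\le4am\tau$. For $y_S=\prod_{(v,i)\in S}x_v$, we have $y^\top A_by=2af_t(x)$. Therefore, for all signs and all $x$,
\begin{equation}\label{eq:form}
f_t(x)\le2m\tau\,\|K_t\| .
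\end{equation}

\begin{lemma}[Norm bound]\label{lem:norm}
For every integer $\ell\ge1$,
\[
\E_b\tr K_t^{2\ell}\le N\bigg(2\sqrt{\frac{2\ell}d}+\frac{10\eta\ell}d\bigg)^{2\ell}.
\]
\end{lemma}

The corresponding estimate in~\cite{HKM23} has $\sqrt{\eta\ell/d}$ in the parentheses. To make that smaller than $\eps^2$ requires $d\gtrsim\eps^{-6}\ell$. Our bound requires only $d\gtrsim\eps^{-4}\ell$.

\begin{proof}[Proof of Theorem~\ref{thm:odd} by Lemma~\ref{lem:norm}]
The algorithm computes $\|K_t\|$ for every type, to sufficient accuracy, and outputs the bound on $\psi_b=\frac1m\sum_t\Psi_t$ given by~\eqref{eq:cs} and~\eqref{eq:form}. This takes time $n^{O(r)}$, and the bound is valid for all signs.

Take $\ell=\lceil2r\log(n/r)\rceil$, so that $N\le(2en/r)^r\le e^\ell$. The lower bounds on $a$, $\tau$ and $m$ give
\[
d=\Omega\big(m\tau(r/n)^{k-t}\big)=\Omega\big(\eps^{-2}m(r/n)^{k/2}\big)=\Omega\big(C_0\,\eps^{-4}\ell\big).
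\]
By Lemma~\ref{lem:norm} and Markov's inequality, with probability at least $1-e^{-\ell}$,
\[
\|K_t\|\le e\bigg(2\sqrt{\frac{2\ell}d}+\frac{10\eta\ell}d\bigg)\le\frac{\eps^2}{9k^2}.
\]
The last inequality holds for large $C_0$, since $\eta=O(\eps^{-2})$. As $\tau\ge4k^2\eps^{-2}$, the bound on $\Psi_t(x)^2$ is then at most
\[
\frac{2m^2}\tau+4m^2\|K_t\|\le\frac{\eps^2m^2}{k^2}.
\]
A union bound over the $k-1$ types completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:norm}]
Expand the trace as a sum over closed walks. A walk survives the expectation exactly when every hyperedge occurs in its labels an even number of times.

Following~\cite{SH26a}, we record in a \emph{memory} $M$ the hyperedges used an odd number of times so far. The memory meets each bucket in an even number of hyperedges. Along a surviving walk of length $2\ell$, it has size at most $2\ell$. Form a multigraph on the states $z=(S,M)$ with these two properties. An edge $\{S,T\}$ labelled $(C,C')$ joins $(S,M)$ to $(T,M\oplus\{C,C'\})$, with weight $(\Gamma_{SS}\Gamma_{TT})^{-1/2}$. If $\cL$ is its weighted adjacency matrix, then
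\[
\E_b\tr K_t^{2\ell}=\sum_S\cL^{2\ell}\big((S,\emptyset),(S,\emptyset)\big)\le N\|\cL\|^{2\ell}.
\]

Let $\phi$ be a unit vector on the states, and put $p(z)=|\phi(z)|/\sqrt{\Gamma_{SS}}$ for $z=(S,M)$. Then $|\phi^\top\cL\phi|\le\sum2p(z)p(z')$, summed over the edges. Consider an edge with label in a bucket $B$. Let $j$ and $j'$ be the numbers of hyperedges of $B$ in the memories of $z$ and $z'$. Order the endpoints so that $j'\in\{j,j+2\}$.

We use two facts about a row $S$. Each label occurs on at most one edge at $S$. And at most $\eta$ hyperedges of $B$ occur in labels at $S$, by Claim~\ref{claim:deletion} and our choice of edges. There are three kinds of edge.

\begin{enumerate}
\item \emph{A fresh bucket: $j=0$ and $j'=2$.} Use $2p(z)p(z')\le\lambda p(z)^2+\lambda^{-1}p(z')^2$ with $\lambda=\sqrt{2\ell/d}$. A state $(S,M)$ is the lower end of at most $D_{SS}\le\Gamma_{SS}$ such edges. It is the upper end of at most $|M|\le2\ell$, since each bucket that meets $M$ in exactly two hyperedges supplies at most two labels. Because $\Gamma_{SS}\ge d$, these edges contribute at most $\lambda+2\ell/(\lambda d)=2\sqrt{2\ell/d}$ in total.

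\item \emph{Growth in a used bucket: $j\ge2$ and $j'=j+2$.} Use
\[
2p(z)p(z')\le\frac j\eta\,p(z)^2+\frac\eta j\,p(z')^2 .
\]
The state $z$ is the lower end of at most $\eta^2$ such edges from $B$, so $p(z)^2$ receives a coefficient of at most $j\eta$. The state $z'$ is the upper end of at most $j'^2$, so $p(z')^2$ receives at most $j'^2\eta/j\le2j'\eta$.

\item \emph{An exchange: $j'=j\ge2$.} Use $2p(z)p(z')\le p(z)^2+p(z')^2$. One hyperedge of the label lies in the memory, so a state meets at most $2j\eta$ such edges from $B$.
\end{enumerate}

Fix a state $z=(S,M)$. Edges of the last two kinds from $B$ give $p(z)^2$ a coefficient of at most $5\eta|M\cap B|$. Summing over buckets gives at most $5\eta|M|\le10\eta\ell$. Since $p(z)^2\le\phi(z)^2/d$, these edges contribute at most $10\eta\ell/d$ in total. Hence
\[
\|\cL\|\le2\sqrt{2\ell/d}+10\eta\ell/d.\qedhere
\]
\end{proof}

\end{document}
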